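# Semiglobal Safety Rules Out Chaos in Discrete-Time Polynomial Systems with Algebraic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes a limit on what *barrier certificates of any form* can certify for discrete-time polynomial closed loops with algebraic (*e.g.,* rational) coefficients. If every bounded initial set can be kept inside a bounded region, then trajectories separate at most subexponentially, no periodic orbit has a multiplier outside the closed unit disc, and the topological entropy is zero. The dimension and the degree are arbitrary, and no disturbance is needed. In particular, no such map has a global attractor of positive entropy. Behind this result is a *sharp inequality*: if a map whose coefficients have common denominator $N$ keeps a cube of half-width $R>2$ bounded, then the Lyapunov exponents in the interior of the cube are at most $\log\big(1+\log N/\log(R/2)\big)$. We also prove that positive entropy makes all but an $O(1/R)$ fraction of the initial states in such a cube have unbounded trajectories. The results extend to arbitrary polynomial disturbance channels and to almost every value of unknown real parameters. Two case studies show that the bounds are sharp and apply them to the Lorenz system.

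## I. Introduction

Barrier certificates [2] prove that a system avoids an unsafe region over an infinite time horizon. For polynomial dynamics they can be computed by sum-of-squares optimization, even when the model is unknown. Akbarzadeh, Ashoori, and Lavaei [1] design quadratic *robust control barrier certificates (R-CBCs)* and polynomial controllers from a single noisy trajectory of a discrete-time system. They observe that discrete time is harder than continuous time, because the monomials of the successor state have no convenient data-based representation. Similarly, the discrete-time design in [3] is global when the nonlinearity is cancelled exactly, and is in general only regional otherwise.

It is natural to ask whether richer certificates would close the gap between the two settings. In continuous time, global boundedness is compatible with complicated behavior. The Lorenz equations [4], whose discretization is a case study of [1], have both a chaotic attractor and a quadratic certificate that covers every bounded initial set. Polynomial differential equations with provably bounded solutions can also be learned from data [5].

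Experience in discrete time is different. Some orbits of the map that Hénon [6] designed to imitate the Lorenz flow escape to infinity, and explicit discretizations can destroy dissipativity [7]. The usual explanation is that the highest-degree term dominates far from the origin. This is not a proof when there is more than one state, since leading terms may cancel or become small along trajectories. For example, $x^+=(x_1/2,\ x_1x_2)$ is globally asymptotically stable, although its iterates have unbounded degree.

The closest earlier results come from complex dynamics, where escape to infinity is related to the growth rate of the degrees of the iterates [8]. Favre and Jonsson [9] analyze all dominant polynomial maps of the plane, with arbitrary complex coefficients. In higher dimensions, the escape theorems known to us assume some regularity of the map at infinity [10], [11]. Degree growth of globally contracting complex automorphisms is studied in [12]. The novelty of our qualitative results therefore lies in dimensions $n\geq3$, where we make no assumption at infinity.

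Our argument is arithmetic. It uses the classical fact that a nonconstant integer polynomial cannot be small on a long interval [13], together with height estimates for iterates of the kind used in [14]. The comparison of topological entropy with degree growth goes back to Gromov [15].

**Primary Contributions.** For polynomial closed loops with algebraic coefficients, we prove a sharp bound that links the size of a certifiable initial set to the instability of the dynamics (Theorem 1). We show that exponential degree growth makes most large initial states escape (Theorem 2), and deduce that semiglobal safety excludes exponential instability and chaos (Theorem 3). Boundedness even implies incremental stability in three situations (Theorem 4):

- there is a global R-CBC with geometric decay and at most polynomial growth;
- there is no disturbance, and no ergodic measure has largest Lyapunov exponent zero;
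- the system is planar, disturbance-free, and ultimately bounded.

With unknown real parameters, Theorems 2–4 hold outside a null set of parameter values. We do not treat every transcendental coefficient, and we leave open whether ultimate boundedness alone implies stability when $n\geq3$.

## II. System Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ for the sum of absolute values, and $|Z|$ for the Lebesgue measure of a set $Z$. A *cube of half-width $R$* is any translate of $[-R,R]^s$. The degree of a polynomial map is the largest total degree of its components. The Jacobian of a map $g$ is $\partial g$, and its $k$-th iterate is $g^k$. The *multipliers* of a point of period $k$ are the eigenvalues of $\partial g^k$ at that point. Logarithms are natural.

### B. Discrete-Time Polynomial Closed Loops

The systems in [1] have the form

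$$x^+=A\mathcal R(x)+B\mathcal G(x)u+w,\qquad \|w\|^2\le\delta, \tag{1}$$

where $\mathcal R$ and $\mathcal G$ are dictionaries of monomials and $A,B$ are unknown. Under a polynomial controller with algebraic gains, they belong to the following class.

**Definition 1 (Polynomial closed loop).** A polynomial closed loop is a system

$$\Sigma:\ x^+=f(x,w,\theta), \tag{2}$$

where $f$ is a polynomial map with *real algebraic coefficients*. The state is $x\in\mathbb R^n$, the disturbance $w$ ranges over a compact set $W\subset\mathbb R^q$ with nonempty interior, and $\theta\in\mathbb R^p$ is a constant parameter. The cases $q=0$ (no disturbance) and $p=0$ (no parameter) are allowed.

Unknown entries of $A$ and $B$ are collected in $\theta$ and may be arbitrary real numbers. An algebraic value of $\theta$ can be absorbed into $f$, which gives $p=0$.

Let $F_k(x,\mathbf w,\theta)$ be the state at time $k$ under $\mathbf w=(w_0,\dots,w_{k-1})$. Treating $\mathbf w$ and $\theta$ as indeterminates, set

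$$D_k=\max\{1,\deg_xF_k\},\qquad S_k=\sum_{j=0}^{k-1}D_j,\qquad \Lambda=\lim_{k\to\infty}D_k^{1/k}. \tag{3}$$

Since $D_{k+l}\le D_kD_l$, the limit exists, $D_k\geq\Lambda^k$, and $S_k^{1/k}\to\Lambda$. For $p=q=0$, the number $\log\Lambda$ is the algebraic entropy of [8]. The worst-case Lyapunov exponent at $x$ is

$$\chi(x,\theta)=\limsup_{k\to\infty}\frac1k\log\max_{\mathbf w\in W^k}\|\partial_xF_k(x,\mathbf w,\theta)\|.$$

### C. Robust Control Barrier Certificates

We use the closed-loop form of the certificate in [1], with no regularity requirement.

**Definition 2 (R-CBC).** Fix $\theta$, an initial set $X_0$, and an unsafe set $X_1$. A function $\mathcal B:\mathbb R^n\to[0,\infty)$ is an R-CBC if there are $0<\gamma_1<\gamma_2$, $\lambda\in(0,1]$, and $0\le c\le\gamma_2(1-\lambda)$ such that $\mathcal B\le\gamma_1$ on $X_0$, $\mathcal B\geq\gamma_2$ on $X_1$, and

$$\mathcal B(f(x,w,\theta))\le\lambda\mathcal B(x)+c \tag{4}$$

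whenever $\mathcal B(x)<\gamma_2$ and $w\in W$. We call $X_0$ *certifiable* if, for some $X_1$, there is an R-CBC for which $\{\mathcal B<\gamma_2\}$ is bounded.

The positive definite quadratic certificates of [1] always have bounded sublevel sets. By induction, (4) keeps all trajectories from $X_0$ in $\{\mathcal B<\gamma_2\}$. Conversely, the indicator function of the complement of the reachable set is an R-CBC. Hence, *$X_0$ is certifiable exactly when its reachable set is bounded*.

**Definition 3.** For a fixed $\theta$, the system $\Sigma$ is

- *semiglobally safe* if every bounded $X_0$ is certifiable;
- *ultimately bounded* if there is $M$ such that, for every $R$ and all sufficiently large $k$, one has $\|F_k\|\le M$ for all $\|x\|\le R$ and $\mathbf w\in W^k$;
- *incrementally stable* if for every $R$ there are $C$ and $\nu\in(0,1)$ such that

$$\|F_k(x,\mathbf w,\theta)-F_k(x',\mathbf w,\theta)\|\le C\nu^k\|x-x'\| \tag{5}$$

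for all $k$, all $\|x\|,\|x'\|\le R$, and all $\mathbf w\in W^k$.

Ultimate boundedness implies semiglobal safety. For $q=0$, applying (5) to $x$ and its successor shows that every trajectory is a Cauchy sequence. Incremental stability then yields a unique, globally asymptotically stable equilibrium.

> **Problem 1.** Determine how large a certifiable initial set of $\Sigma$ can be, whatever the form of the certificate, and which dynamical behaviors are compatible with semiglobal safety.

## III. Limits of Certification by R-CBCs

We begin with three classical polynomial inequalities.

**Lemma 1.** Let $P$ be a real polynomial of degree at most $D$ in $s$ variables, and let $Q$ be a cube of half-width $R$.

(i) If $a$ is the coefficient in $P$ of a monomial of degree exactly $D$, then $\max_Q|P|\geq|a|(R/2)^D$.

(ii) If $Z\subseteq Q$ has positive measure, then $\max_Q|P|\le(4s|Q|/|Z|)^D\sup_Z|P|$.

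(iii) If a polynomial map $F$ of degree at most $D$ satisfies $\|F\|\le M$ on the ball of radius $r$ about $x$, then $\|\partial F(x)\|\le DM/r$.

*Proof.* Translation does not change coefficients of degree $D$, so in (i) we may center $Q$ at the origin. Let the monomial be $x^\alpha$, and substitute $x_j=R\cos\varphi_j$. No other monomial of degree at most $D$ contributes to the Fourier coefficient of $e^{i\alpha^\top\varphi}$. This coefficient therefore equals $a(R/2)^D$, and its modulus is at most $\max_Q|P|$.

Statement (ii) is the Remez inequality of Brudnyi and Ganzburg [16]. Statement (iii) is Bernstein's inequality [17] at the midpoint of $[-r,r]$, applied to $t\mapsto v^\top F(x+tv')$ for unit vectors $v,v'$. ∎

We next introduce a constant that measures how precisely the system is specified. Let the coefficients of $f$ lie in a number field of degree $\ell$. Choose a positive integer $N$ such that the coefficients of $Nf$ are algebraic integers. Choose $L\geq1$ that bounds the sum of the absolute values of the coefficients of each component of $f$, under every complex embedding of the field. Put $H=N^\ell L^{\ell-1}$. *For rational coefficients, $H=N$ is a common denominator.*

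Let $d_w$ and $d_\theta$ be the degrees of $f$ in $w$ and $\theta$. Let $W$ contain a cube of half-width $r_w\in(0,2]$, and let $Q_\theta\subset\mathbb R^p$ be a cube of half-width $r_\theta\in(0,2]$. Define

$$h=\log H+d_w\log\frac2{r_w}+d_\theta\log\frac2{r_\theta}, \tag{6}$$

where the second term is omitted if $q=0$ and the third if $p=0$.

The next lemma is the key step. When degrees grow exponentially, the leading coefficients of infinitely many iterates are at worst exponentially small *in the degree*.

**Lemma 2.** Suppose $\Lambda>1$. For each $k\geq1$, choose a component of $F_k$ and a monomial in $x$ of degree $D_k$ whose coefficient $a_k(\mathbf w,\theta)$ in that component is a nonzero polynomial. Then

$$\max_{W^k\times Q_\theta}|a_k|\geq e^{-hS_k}. \tag{7}$$

Moreover, there is an infinite set $\mathcal K\subseteq\mathbb N$ such that

$$\limsup_{k\in\mathcal K}\frac{S_k}{D_k}\le\frac1{\Lambda-1}. \tag{8}$$

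*Proof.* The choice is possible because $D_k\geq\Lambda^k>1$, so that $D_k=\deg_xF_k$. We build the iterates by inserting the new step *first*:

$$F_{k+1}(x,w_0,\dots,w_k,\theta)=F_k\big(f(x,w_0,\theta),w_1,\dots,w_k,\theta\big).$$

Under this substitution, each monomial of $F_k$ receives at most $D_k$ factors that are components of $f$. Since $F_0=x$ and $S_{k+1}=S_k+D_k$, induction gives three facts:

1. The coefficients of $N^{S_k}F_k$ are algebraic integers.
2. Under each embedding, the absolute values of the coefficients of a component of $F_k$ sum to at most $L^{S_k}$.
3. The total degrees of $F_k$ in $\mathbf w$ and in $\theta$ are at most $d_wS_k$ and $d_\theta S_k$, respectively.

Let $a$ be a nonzero numerical coefficient of $F_k$. By the first fact, the product of the $\ell$ conjugates of $N^{S_k}a$ is a nonzero integer. Bounding $\ell-1$ of these conjugates by the second fact gives

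$$|a|\geq N^{-\ell S_k}L^{-(\ell-1)S_k}=H^{-S_k}.$$

Now let $a'(\theta)$ be a nonzero coefficient of $a_k$ of highest total degree in $\mathbf w$, and let $a''$ be a nonzero coefficient of $a'$ of highest total degree in $\theta$. The set $W^k$ contains a cube of half-width $r_w$. Apply Lemma 1(i) in $\mathbf w$ and then in $\theta$. By the third fact and $r_w,r_\theta\le2$,

$$\max_{W^k\times Q_\theta}|a_k|\geq|a''|\,(r_w/2)^{d_wS_k}(r_\theta/2)^{d_\theta S_k}\geq e^{-hS_k}.$$

Finally, $S_k^{1/k}\to\Lambda$ implies $\limsup S_{k+1}/S_k\geq\Lambda$. Since $S_{k+1}/S_k=1+D_k/S_k$, this gives (8). ∎

We can now answer the first part of Problem 1.

**Theorem 1 (Size of Certifiable Initial Sets).** Consider $\Sigma$ as in Definition 1, and let $X_0$ be a cube of half-width $R>2$. Suppose that all trajectories from $X_0$ remain in one bounded set, for all disturbances and all $\theta\in Q_\theta$. Then, for every interior point $x$ of $X_0$ and every $\theta\in Q_\theta$,

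$$e^{\chi(x,\theta)}\ \le\ \Lambda\ \le\ 1+\frac{h}{\log(R/2)}. \tag{9}$$

*Proof.* Let $M\geq1$ bound the norms of these trajectories. If the ball of radius $r$ about $x$ lies in $X_0$, Lemma 1(iii) gives $\|\partial_xF_k\|\le D_kM/r$ at $x$. This proves the first inequality.

The second is clear if $\Lambda=1$. If $\Lambda>1$, choose $(\mathbf w,\theta)$ attaining the maximum in (7). Lemma 1(i), applied in $x$, gives $M\geq e^{-hS_k}(R/2)^{D_k}$, that is,

$$\log(R/2)\le h\frac{S_k}{D_k}+\frac{\log M}{D_k}.$$

Let $k\to\infty$ in $\mathcal K$. Then $D_k\to\infty$, and (8) yields $\log(R/2)\le h/(\Lambda-1)$. ∎

**Remark 1.** The size of the safe region does not appear in (9). For a disturbance-free map with rational coefficients and no parameter, $h=\log N$, so the degree and the dimension do not appear either. Retaining an orbit with exponent $\chi>0$ in the interior of $X_0$ requires $N\geq(R/2)^{e^\chi-1}$. Section IV shows that this is sharp.

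In the data-driven setting of [1], the cube $Q_\theta$ is supplied by the measurements.

**Corollary 1 (Certification from Noisy Data).** Consider (1) with all entries of $A,B$ unknown, where $\mathcal R$ contains a monomial of degree $d\geq2$. Given a finite trajectory, put $\phi_j=[\mathcal R(x(j));\mathcal G(x(j))u(j)]$. Suppose that some pair $(\hat A,\hat B)$ fits the data with all residual norms at most $\sqrt\delta-\sigma$, where $\sigma>0$. Choose $r\in(0,2]$ with $r\sqrt n\max_j\|\phi_j\|_1\le\sigma$.

Let a polynomial controller have rational gains with common denominator $N$. If one R-CBC, with $\{\mathcal B<\gamma_2\}$ bounded, certifies a cube of half-width $R$ for all plants consistent with the data, then

$$R\le2\,(2N/r)^{1/(d-1)}.$$

*Proof.* Changing each entry of $[\hat A\ \hat B]$ by at most $r$ changes each residual by at most $\sigma$. The consistent plants thus contain a cube $Q_\theta$ of half-width $r$. Set $w=0$ and $\theta=[A\ B]$, so that $d_\theta=1$ and $h=\log(2N/r)$. For $B=0$ and a suitable $A$, every component of $f$ equals the given monomial, and the $k$-th iterate has degree $d^k$. Specializing $\theta$ cannot increase degrees, so $\Lambda\geq d$. The claim follows from (9) if $R>2$, and is trivial otherwise. ∎

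When $\Lambda>1$, safety fails for most large initial states.

**Theorem 2 (Escape of Most Initial States).** Consider $\Sigma$ as in Definition 1, with $\Lambda>1$. There is a null set $\mathcal N\subset\mathbb R^p$, empty if $p=0$, with the following property. For each $\theta\notin\mathcal N$ there is $C_\theta$ such that, in every cube of half-width $R$, all initial states except a fraction at most $C_\theta/R$ satisfy

$$\max_{\mathbf w\in W^k}\|F_k(x,\mathbf w,\theta)\|>\exp(\Lambda^k)\quad\text{for infinitely many }k. \tag{10}$$

If $p=0$, one may take $C_\theta=8n\exp\big(1+h/(\Lambda-1)\big)$.

*Proof.* Define

$$\beta_k(\theta)=\max_{\mathbf w\in W^k}|a_k(\mathbf w,\theta)|,\qquad b(\theta)=\limsup_{k\in\mathcal K}\beta_k(\theta)^{1/D_k},$$

and let $\mathcal N=\{\theta:b(\theta)=0\}$. If $p=0$, then (7) and (8) give $b\geq e^{-h/(\Lambda-1)}$.

Let $p\geq1$, and suppose that $\mathcal N$ meets some cube $Q_\theta$ of half-width $2$ in a set of positive measure. By Egorov's theorem, $\beta_k^{1/D_k}\to0$ along $\mathcal K$, uniformly on a subset $Z\subseteq Q_\theta$ of positive measure. Apply Lemma 1(ii) in $\theta$ for each fixed $\mathbf w$. Together with (7), this gives

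$$e^{-hS_k}\le\big(4p|Q_\theta|/|Z|\big)^{d_\theta S_k}\sup_Z\beta_k.$$

Since $S_k/D_k$ is bounded on $\mathcal K$, taking $D_k$-th roots contradicts the uniform convergence. Thus $\mathcal N$ is null.

Fix $\theta\notin\mathcal N$ and a cube $Q$ of half-width $R$. Let $E_l$ be the closed set of all $x\in Q$ such that $\|F_k\|\le e^{D_k}$ for every $k\geq l$ and $\mathbf w\in W^k$. Suppose $|E_l|>0$. For $k\geq l$, choose $\mathbf w$ attaining $\beta_k(\theta)$. Lemma 1(i) and (ii), applied in $x$, give

$$\beta_k(\theta)(R/2)^{D_k}\le\big(4n|Q|/|E_l|\big)^{D_k}e^{D_k}.$$

Taking roots and the upper limit along $\mathcal K$ yields

$$\frac{|E_l|}{|Q|}\le\frac{8ne}{b(\theta)R}.$$

The sets $E_l$ increase with $l$, so their union obeys the same bound. Every point of $Q$ outside this union satisfies (10), because $D_k\geq\Lambda^k$. ∎

When $\Lambda=1$, we set $\mathcal N=\emptyset$. The next lemma, a version of well-known estimates (cf. [15]), detects $\Lambda>1$ without computing iterates.

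**Lemma 3.** Let $g=f(\cdot,w,\theta)$ for fixed $w$ and $\theta$.

(i) The topological entropy of $g$ on any compact forward-invariant set is at most $n\log\Lambda$.

(ii) If $g$ takes the same value at two distinct points where $\det\partial g\neq0$, then $\Lambda\geq2^{1/n}$.

*Proof.* Note that $\deg g^k\le D_k$. For (i), cover the invariant set by a finite grid whose cells have diameter less than $\varepsilon$, and let $s$ affine functions define its hyperplanes. Their compositions with $g^0,\dots,g^{k-1}$ are $sk$ polynomials of degree at most $S_k$. Such a family realizes at most $(C_n\,skS_k)^n$ sign patterns, where $C_n$ depends only on $n$ [18]. Two points of the invariant set with the same pattern stay within distance $\varepsilon$ at times $0,\dots,k-1$. This bounds the size of every $(k,\varepsilon)$-separated set, and (i) follows from $S_k^{1/k}\to\Lambda$.

For (ii), the inverse function theorem gives a nonempty open set in $\mathbb C^n$ whose points have at least two preimages. Hence the generic complex fiber of $g$ is finite and has $m\geq2$ points. The generic fiber of $g^k$ has $m^k$ points, and Bézout's inequality gives $m^k\le D_k^n$. ∎

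We now state the central result, which addresses the second part of Problem 1.

**Theorem 3 (Semiglobal Safety Excludes Chaos).** Consider $\Sigma$ as in Definition 1, and let $\theta\notin\mathcal N$, which is no restriction if $p=0$. If $\Sigma$ is semiglobally safe, then $\Lambda=1$, and for every $R$ and *every* $\nu>1$ there is $C$ for which (5) holds. Moreover, for each constant $w\in W$, the map $g=f(\cdot,w,\theta)$ has the following properties:

(i) all multipliers of all periodic orbits lie in the closed unit disc;

(ii) the topological entropy is zero on every compact forward-invariant set;

(iii) $g$ is injective on $\{\det\partial g\neq0\}$.

If (ii) or (iii) fails for a system as in Definition 1, then the conclusion of Theorem 2 holds for that system.

*Proof.* If $\Lambda>1$, Theorem 2 provides an initial state with an unbounded reachable set. Semiglobal safety therefore forces $\Lambda=1$. Let $M$ bound the reachable set of the ball of radius $R+1$. By Lemma 1(iii),

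$$\|\partial_xF_k(x,\mathbf w,\theta)\|\le MD_k\qquad(\|x\|\le R,\ \mathbf w\in W^k). \tag{11}$$

Since $D_k^{1/k}\to1$, integrating along segments gives (5) for every $\nu>1$. At a point of period $l$, (11) shows that the powers of $\partial g^l$ grow subexponentially, which proves (i). Statements (ii) and (iii) follow from Lemma 3. The same lemma shows that the failure of either one implies $\Lambda>1$. ∎

**Remark 2.** Suppose that one controller is semiglobally safe for a set of parameters of positive measure, such as a set of data-consistent plants with nonempty interior. Then some of these parameters lie outside $\mathcal N$, so $\Lambda=1$ and $\mathcal N=\emptyset$. In that case Theorem 3 applies to *every* plant in the set, with no exceptional values.

A rotation is semiglobally safe, so Theorem 3 cannot assert convergence. Convergence does follow under additional hypotheses.

**Theorem 4 (From Safety to Stability).** Consider $\Sigma$ as in Definition 1, and let $\theta\notin\mathcal N$. Then $\Sigma$ is incrementally stable in each of the following cases.

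(a) A function $\mathcal B$ with $0\le\mathcal B(x)\le C(1+\|x\|)^a$, $a>0$, satisfies (4) for all $x\in\mathbb R^n$ and $w\in W$. Here $\lambda\in(0,1)$, $0\le c<\gamma_2(1-\lambda)$, and $\{\mathcal B<\gamma_2\}$ is bounded.

(b) There is no disturbance, $\Sigma$ is semiglobally safe, and no compactly supported ergodic invariant probability measure has largest Lyapunov exponent exactly zero.

(c) There is no disturbance, $n=2$, and $\Sigma$ is ultimately bounded.

In any dimension, if $\Sigma$ is disturbance-free and ultimately bounded, and no multiplier of a periodic orbit is a root of unity, then $\Sigma$ has exactly one periodic point.

*Proof.* In case (a), iterating (4) gives $\mathcal B(F_k)\le\lambda^k\mathcal B(x)+c/(1-\lambda)$. Put $\varrho=\lambda^{-1/(2a)}>1$, and let $M$ bound $\{\mathcal B<\gamma_2\}$. For all sufficiently large $k$,

$$\|F_k(x,\mathbf w,\theta)\|\le M\qquad(\|x\|\le\varrho^k,\ \mathbf w\in W^k). \tag{12}$$

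Hence $\Sigma$ is semiglobally safe in all cases, and $\Lambda=1$ by Theorem 3.

Fix a ball, and let $K$ be the closure of its reachable set. The set $K$ is compact and forward invariant, so

$$J_k=\max\{\|\partial_xF_k\|:x\in K,\ \mathbf w\in W^k\}$$

satisfies $J_{k+l}\le J_kJ_l$. It suffices to find one $k$ with $J_k<1$. Indeed, $J_k$ then decays exponentially, and (5) follows by integrating along segments in the ball. When $q=0$, write $g=f(\cdot,\theta)$.

*Case (a).* For large $k$, (12) and Lemma 1(iii) give $J_k\le2MD_k/\varrho^k$. This tends to zero because $\Lambda=1$.

*Case (b).* The semi-uniform subadditive ergodic theorem [19], [20, Appendix A] states that $\lim k^{-1}\log J_k$ equals the largest Lyapunov exponent of some ergodic invariant probability measure on $K$, with the value $-\infty$ allowed. This limit is nonpositive by (11) and nonzero by hypothesis. It is therefore negative.

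*Case (c).* Suppose first that $\deg g^k\le D$ for all $k$, and let $M$ be the ultimate bound. For any $r$ and all large $k$, one has $\|g^k\|\le M$ on the $r$-neighborhood of $K$. Thus $J_k\le DM/r$, and we choose $r>DM$.

This covers the case $\det\partial g\equiv0$. The components of $g$ are then algebraically dependent, so $g=\Gamma\circ P$ for a scalar polynomial $P$ and a polynomial curve $\Gamma$ [21, Sec. 1.2]. Since $g^k=\Gamma\circ(P\circ\Gamma)^{k-1}\circ P$, its degrees are either bounded or grow exponentially, and $\Lambda=1$ excludes the latter.

It remains to consider $\det\partial g\not\equiv0$ with unbounded, subexponential degrees. By the classification of Favre and Jonsson [9], every such map admits complex polynomial coordinates $(\xi,\eta)$, with polynomial inverse, in which

$$\xi\circ g=\mu\xi+\mu_0,\qquad \eta\circ g=U(\xi)\eta+V(\xi),$$

where $\mu\neq0$, $U$ and $V$ are polynomials, and $U$ is nonconstant. We have

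$$\xi(g^k(x))-\xi(g^k(x'))=\mu^k\big(\xi(x)-\xi(x')\big).$$

The left side is eventually bounded by a constant independent of $x,x'\in\mathbb R^2$, whereas $\xi$ is unbounded on $\mathbb R^2$. Hence $|\mu|<1$, and a shift of $\xi$ gives $\mu_0=0$.

We claim that $\xi$ can be taken real. If a polynomial has degree $j\geq1$ in $\eta$, then after composition with $g^k$ its coefficient of $\eta^j$ is a nonzero multiple of $\prod_{i<k}U(\mu^i\xi)^j$. Thus only polynomials in $\xi$ keep bounded degree under iteration. The conjugate polynomial $\bar\xi$ satisfies $\bar\xi\circ g=\bar\mu\bar\xi$, so it is a polynomial in $\xi$. It has the same degree as $\xi$, and both tend to zero along real trajectories. It is therefore a constant multiple of $\xi$, and rescaling makes $\xi$ real.

The invariant real curve $\{\xi=0\}$ is nonempty, since it contains the limit points of trajectories. It is smooth because the gradient of $\xi$ never vanishes. It is unbounded, since otherwise it would contain a closed curve enclosing a critical point of $\xi$. Hence $\eta$ is unbounded on it, and the argument used for $\mu$ gives $|U(0)|<1$.

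Along trajectories from $K$, the Jacobians in the coordinates $(\xi,\eta)$ are triangular. Their off-diagonal entries are uniformly bounded, and their diagonal entries converge uniformly to $\mu$ and $U(0)$. Their products tend to zero uniformly, so $J_k\to0$.

*Periodic points.* All periodic points lie in the ball of radius $M$, the ultimate bound. For large $k$, the map $g^k$ sends the closed ball of radius $M+1$ into its interior. Thus $x\mapsto x-g^k(x)$ has Brouwer degree one on that ball. At each zero, the eigenvalues of $\partial g^k$ lie in the closed unit disc by Theorem 3, and differ from $1$ by hypothesis. Hence $\det(I-\partial g^k)>0$ at each zero, and there is exactly one zero. Taking $k$ to be a large common multiple of any two periods completes the proof. ∎

**Remark 3.** Initial sets must range over the whole state space, including the states of a dynamic controller. For $x_1^+=x_1^3$ and $x_2^+=x_1x_2^2$, one has $\Lambda=3$. Nevertheless, every trajectory with $x_1(0)=1/2$ converges to zero, since $x_2(k)=2^{-(3^k-2^k)}x_2(0)^{2^k}$.

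## IV. Case Studies

**Chebyshev system.** Let $d,m\geq2$ be integers, and let $C_d$ be the monic integer polynomial with $C_d(2\cos\varphi)=2\cos(d\varphi)$. Consider

$$x^+=m\,C_d(x/m).$$

Its coefficients have common denominator $N=m^{d-1}$, and $[-R,R]$ is invariant for $R=2m$. The interior fixed point $x=2m\cos\big(2\pi/(d+1)\big)$ has multiplier $-d$. At this point,

$$e^{\chi}=\Lambda=d=1+\frac{\log N}{\log(R/2)}.$$

Both inequalities in (9) are therefore equalities. Appending the states $x_2^+=\dots=x_n^+=0$ gives equality in every dimension. All trajectories from the slab $|x_1|\le2m$ are then bounded, so the order $1/R$ in Theorem 2 is optimal as well.

**Lorenz system.** The second case study of [1], with the disturbance removed, is

$$\begin{aligned}x_1^+&=x_1+10\tau(x_2-x_1),\\ x_2^+&=x_2+\tau(28x_1-x_2-x_1x_3+u),\\ x_3^+&=x_3+\tau\big(x_1x_2-\tfrac83x_3\big).\end{aligned} \tag{13}$$

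Let $u=0$. Along the underlying differential equation, the function $\mathcal B=x_1^2+x_2^2+(x_3-38)^2$ satisfies

$$\tfrac12\dot{\mathcal B}=-10x_1^2-x_2^2-\tfrac83x_3(x_3-38).$$

All its sufficiently large sublevel sets are invariant, so every bounded initial set is safe in continuous time.

In discrete time, the component degrees of the iterates are $(1,2,2)$, $(2,3,3)$, $(3,5,5)$, and so on. Indeed, degrees $(i,j,j)$ with $1\le i<j$ become $(j,i+j,i+j)$, and no cancellation is possible. Thus $\Lambda=(1+\sqrt5)/2$. For the value $\tau=0.009$ used in [1], one may take $N=1000$. By Theorem 1, no cube of half-width $1.5\times10^5$ is certifiable by an R-CBC of any form. This is compatible with regional guarantees of the kind sought in [1].

A more accurate explicit discretization does not restore semiglobal safety. Take any consistent explicit Runge–Kutta method with algebraic coefficients and stability polynomial $\psi(z)=1+z+O(z^2)$. The resulting map is polynomial, and at the origin it has the multiplier

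$$\psi\big(\tau(\sqrt{1201}-11)/2\big),$$

which exceeds one for all small $\tau>0$. By Theorem 3, it is not semiglobally safe for any such algebraic $\tau$. Treating $\tau$ as the parameter $\theta$ gives the same conclusion for almost every such real $\tau$.

Feedback can restore semiglobal safety by removing the instability. With $u=x_1x_3-28x_1$ and $\tau=0.009$, system (13) is a cascade of stable scalar linear systems with polynomial couplings, in the order $x_2,x_1,x_3$. It is semiglobally safe under additive disturbances of any fixed size.

## V. Conclusion

We proved that a discrete-time polynomial closed loop with algebraic coefficients cannot be both semiglobally safe and exponentially unstable along some trajectory. For a fixed cube of initial states, we obtained a sharp trade-off between its size, the precision of the coefficients, and the Lyapunov exponents. These restrictions hold for every form of barrier certificate and need no disturbance, whereas the Lorenz equations show that they fail in continuous time. Two questions remain open: whether the exceptional set $\mathcal N$ can be removed from Theorem 3(i)–(iii), and whether Theorem 4(c) holds in every dimension.
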